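\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asmption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\Zp}{\mathbb{Z}_{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Exponential Tail Bound\\ for $\alpha$-Weighted Scheduling Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

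\begin{abstract}
We consider a single-hop switched network with independent Bernoulli arrivals and load $\rho\in(0,1)$, operating under the Maximum-Weight-$\alpha$ policy. Shah, Tsitsiklis, and Zhong proved an explicit exponential bound on the tail of its steady-state backlog $\bQ$. We give a short, self-contained proof that treats all $\alpha>0$ at once. It shows directly that $\rho^{-\|\bQ\|_{\alpha+1}}$ has finite mean. The tail of $\|\bQ\|_{\alpha+1}$ therefore decays at rate at least $\log(1/\rho)$, whatever the number of queues. This implies their bound, with its stated constants, and also the finiteness of the expected backlog. The proof needs no smoothing, no second derivatives, no preliminary moment estimate, and no external theorem relating drift to tails.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the steady-state backlog of a switched network under the Maximum-Weight-$\alpha$ (MW-$\alpha$) policy. In such a network, only certain sets of queues can be served together, as happens in an input-queued switch or on a shared wireless channel. The MW-$\alpha$ policy gives each queue a weight equal to the $\alpha$th power of its length, and serves a feasible set of largest total weight. The case $\alpha=1$ goes back to Tassiulas and Ephremides \cite{TE92}.

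The main steady-state result of Shah, Tsitsiklis, and Zhong \cite[Theorem 3.2]{STZ10} is an explicit exponential tail bound for the backlog of an underloaded single-hop network with Bernoulli arrivals, valid for every $\alpha>0$. Our purpose is to prove that theorem more simply.

\paragraph{Related Prior Work}
The proof in \cite{STZ10} has three stages. The first is a drift inequality for the $(\alpha+1)$-norm, obtained from a second-order expansion. When $\alpha<1$, the Hessian of the norm is unbounded near the boundary of the orthant, so the norm is replaced by a smoothed version. The second stage proves that the expected backlog is finite for $\alpha<1$, using another Lyapunov function and another second-order expansion. The third stage adapts a tail bound of Bertsimas, Gamarnik, and Tsitsiklis \cite{BGT01}, which requires that finiteness.

The same authors' later work on bandwidth sharing \cite{STZ14} also uses a norm-like function and second-order expansions, together with \cite{BGT01} and a theorem of Hajek \cite{Hajek82}. For $\alpha=1$, the drift of the Euclidean norm is easy to bound, and these two theorems are now the standard way to pass from drift to moments and tails \cite{ES12,MS16}. A different approach, due to Venkataramanan and Lin \cite{VL13}, combines Lyapunov functions with sample-path large deviations and describes the decay rate through a variational problem.

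The work closest to our argument is that of Liang, Tang, and Xu \cite{LTX26}, who bound finite-horizon peaks for $\alpha=1$. They observe that the drift and the fluctuations in the direction of the queue vector are both controlled by the service capacity in that direction. This capacity then cancels, an effect they call self-normalization. For independent Bernoulli arrivals, they obtain an exponent of order $1-\rho$ that is free of the number of queues. The same cancellation occurs in \eqref{eq:mgf} below. We also take the use of the $(\alpha+1)$-norm from \cite{STZ10}, and the idea of exponentiating a Lyapunov function from \cite{Hajek82}.

\paragraph{Our Contributions}
In the model of \cite{STZ10}, with load $\rho\in(0,1)$, we replace the three stages by one drift inequality for the function $\rho^{-\|\bx\|_{\alpha+1}}$. Two observations make this possible.

First, far from the origin, the increment of the norm over one timeslot is linear up to a vanishing error. This requires only the continuity of $t\mapsto t^\alpha$, so the case $\alpha<1$ needs no special treatment.

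Second, with $1/\rho$ as the base of the exponential, the expected contribution of the linear term is at most a positive power of $\rho e^{1-\rho}$, which is less than one. There is no exponent to tune and no variance to estimate.

The resulting tail bound is stronger than that of \cite{STZ10}, and finiteness of the expected backlog becomes a consequence instead of a prerequisite. We do not treat the transient results of \cite{STZ10}, which are proved there by a separate argument.

\paragraph{Organization of the Paper}
Section \ref{sec:model} describes the model, and Section \ref{sec:results} states the results. Section \ref{sec:drift} proves the drift inequality, and Section \ref{sec:exp} deduces the tail bounds from it. Section \ref{sec:disc} contains concluding remarks. The Appendix gives an example with a comparable lower bound.

\section{Model and Notation}\label{sec:model}

\subsection{Notation}
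Fix $\alpha>0$. For $\bx\in\mathbb{R}^M$, we write
\[
\|\bx\|=\|\bx\|_{\alpha+1}=\Big(\sum_{i=1}^M|x_i|^{\alpha+1}\Big)^{1/(\alpha+1)}.
\]
Powers of vectors and inequalities between vectors are componentwise. We let $s\wedge t=\min\{s,t\}$ and $[s]^+=\max\{s,0\}$.

\subsection{Switched Network Model}

\paragraph{The Model}
The setting is that of \cite{STZ10}. There are $M$ queues, whose lengths at the start of timeslot $\tau\in\Zp$ form the vector $\bQ(\tau)\in\Zp^M$. A schedule $\bsig(\tau)$ is selected from a set $\cS\subset\{0,1\}^M$, and then
\[
Q_i(\tau+1)=[Q_i(\tau)-\sigma_i(\tau)]^+ + a_i(\tau).
\]
The arrivals $a_i(\tau)$ are Bernoulli with mean $\lambda_i$, independent across queues and timeslots, and independent of $\bQ(0)$. The following is assumed throughout.

\begin{asmption}\label{as}
Each queue is served by at least one schedule in $\cS$.
\end{asmption}

\paragraph{The Load}
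The load of the arrival rate vector $\blambda$ is
\[
\rho=\inf\Big\{\sum_{\bsig\in\cS}\beta_{\bsig}\ :\ \blambda\le\sum_{\bsig\in\cS}\beta_{\bsig}\bsig,\quad \beta_{\bsig}\ge0\Big\}.
\]
For $\bu\in\Rp^M$, let $w(\bu)=\max_{\bsig\in\cS}\bu\cdot\bsig$. Then
\begin{equation}\label{eq:load}
\bu\cdot\blambda\le\rho\,w(\bu),\qquad w(\bu)\ge\max_i u_i,\qquad \rho\le\sum_i\lambda_i .
\end{equation}
The first inequality follows by taking the dot product of $\bu$ with the constraint that defines $\rho$. The second is Assumption \ref{as}. For the third, note that $\blambda\le\sum_i\lambda_i\bsig^i$, where $\bsig^i$ is any schedule that serves queue $i$.

\paragraph{The Maximum-Weight-$\alpha$ Policy}
The MW-$\alpha$ policy selects a schedule $\bsig(\tau)\in\cS$ that maximizes $\bsig\cdot\bQ(\tau)^\alpha$. Ties are broken by any fixed, possibly randomized, rule based on $\bQ(\tau)$. Thus $\bQ(\cdot)$ is a Markov chain, and it is known to have a stationary distribution when $\rho<1$ (see \cite[Section 3.1]{STZ10}). We let $\bpi$ be any stationary distribution, and write $\E_{\bpi}$ and $\Prob_{\bpi}$ for expectation and probability when $\bQ$ has law $\bpi$.

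\section{Summary of Results}\label{sec:results}

\paragraph{A Geometric Tail Bound}
The statement that we prove directly is the following.

\begin{theorem}\label{thm:main}
Consider the network of Section \ref{sec:model} under the MW-$\alpha$ policy, with $\alpha>0$ and $0<\rho<1$. There are positive constants $K$ and $B$, depending only on $\alpha$, $M$, and $\rho$, such that
\[
\E_{\bpi}\big[\rho^{-\|\bQ\|}\big]\le K
\qquad\text{and}\qquad
\Prob_{\bpi}\big(\|\bQ\|>B+r\big)\le\rho^{\,r+1}\quad\text{for all } r\ge0.
\]
\end{theorem}

\paragraph{The Bound of Shah, Tsitsiklis, and Zhong}
As in \cite{STZ10}, let
\[
\bar\nu=\E\big[\|\ba(1)\|\big],\qquad\qquad \gamma=\frac{1-\rho}{2M^{\alpha/(\alpha+1)}} .
\]

\begin{corollary}[Theorems 3.1 and 3.2 of \cite{STZ10}]\label{cor:stz}
Consider the network of Section \ref{sec:model} under the MW-$\alpha$ policy, with $\alpha>0$ and $\rho<1$. Then $\E_{\bpi}[\|\bQ\|_1]<\infty$, and there is a constant $B>0$ such that, for all $\ell\in\Zp$,
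\begin{align*}
\text{\rm(a)}\qquad&\Prob_{\bpi}\big(\|\bQ\|>B+2M^{\frac1{\alpha+1}}\ell\big)\le\Big(\frac{\bar\nu}{\bar\nu+\gamma}\Big)^{\ell+1},\\
\text{\rm(b)}\qquad&\Prob_{\bpi}\big(\|\bQ\|>B+10M^{\frac1{\alpha+1}}\ell\big)\le\Big(\frac{5\bar\nu}{5\bar\nu+\gamma}\Big)^{\ell+1}.
\end{align*}
\end{corollary}

In \cite{STZ10}, bound (a) is stated for $\alpha\ge1$, and the weaker bound (b) for $\alpha<1$. Here both hold for all $\alpha>0$.

\section{MW-$\alpha$ Policies: A Multiplicative Drift Inequality}\label{sec:drift}

For nonzero $\bx\in\Rp^M$, the gradient of the norm at $\bx$ is
\[
\bu(\bx)=\big(\bx/\|\bx\|\big)^{\alpha}\in[0,1]^M .
\]
We begin by linearizing the norm far from the origin.

\begin{lemma}\label{lem:lin}
For every $\varepsilon>0$, there is an $R=R(\alpha,M,\varepsilon)>0$ such that
\[
\|\by\|-\|\bx\|\le\bu(\bx)\cdot(\by-\bx)+\varepsilon
\]
for all $\bx,\by\in\Rp^M$ with $\|\bx\|>R$ and $\max_i|y_i-x_i|\le1$.
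\end{lemma}

\begin{proof}
Since $\|\by-\bx\|\le M$, taking $R\ge M$ ensures that $\by\ne\bzero$. We have $\bu(\by)\cdot\by=\|\by\|$, and H\"older's inequality gives $\bu(\by)\cdot\bx\le\|\bx\|$. Hence
\[
\|\by\|-\|\bx\|\le\bu(\by)\cdot(\by-\bx)\le\bu(\bx)\cdot(\by-\bx)+\sum_i|u_i(\by)-u_i(\bx)| .
\]
By the triangle inequality, the vectors $\by/\|\by\|$ and $\bx/\|\bx\|$ are within distance $2\|\by-\bx\|/\|\bx\|\le 2M/R$ of each other. Because $t\mapsto t^\alpha$ is uniformly continuous on $[0,1]$, the last sum is at most $\varepsilon$ once $R$ is large enough.
\end{proof}

Our Lyapunov function is $V(\bx)=\rho^{-\|\bx\|}$.

\begin{theorem}\label{thm:drift}
Under the assumptions of Theorem \ref{thm:main}, there are constants $\kappa\in(0,1)$ and $C>0$, depending only on $\alpha$, $M$, and $\rho$, such that
\[
\E\big[V(\bQ(\tau+1))\mid\bQ(\tau)=\bx\big]\le\kappa V(\bx)+C\qquad\text{for all }\bx\in\Zp^M.
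\]
\end{theorem}

\begin{proof}
Since $\log\rho<\rho-1$, we have $\rho e^{1-\rho}<1$. Fix $\varepsilon>0$ so small that
\[
\kappa=\rho^{-\varepsilon}\big(\rho e^{1-\rho}\big)^{1/M}<1,
\]
and let $R$ be given by Lemma \ref{lem:lin}. Condition on $\bQ(\tau)=\bx$, and write $\by=\bQ(\tau+1)$, $\ba=\ba(\tau)$, and $\bsig=\bsig(\tau)$. Each queue changes by at most one. So if $\|\bx\|\le R$, then $V(\by)\le C$, where $C=\rho^{-(R+M)}$.

Suppose now that $\|\bx\|>R$, and let $\bu=\bu(\bx)$ and $w=w(\bu)$. As $\bu$ is a positive multiple of $\bx^\alpha$, the policy achieves $\bu\cdot\bsig=w$. Moreover, $y_i-x_i=a_i-\sigma_i$ unless $x_i=0$, in which case $u_i=0$. Lemma \ref{lem:lin} therefore gives
\begin{equation}\label{eq:step}
\|\by\|-\|\bx\|\le\bu\cdot\ba-w+\varepsilon .
\end{equation}
By convexity, $\rho^{-t}-1\le(\rho^{-1}-1)t$ for $t\in[0,1]$. Using independence, then $1+s\le e^s$, and then $\bu\cdot\blambda\le\rho w$ from \eqref{eq:load}, we obtain
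\begin{equation}\label{eq:mgf}
\E\big[\rho^{-\bu\cdot\ba}\big]=\prod_i\big(1+\lambda_i(\rho^{-u_i}-1)\big)\le e^{(\rho^{-1}-1)\,\bu\cdot\blambda}\le e^{(1-\rho)w}.
\end{equation}
Finally, $w\ge\max_iu_i\ge M^{-\alpha/(\alpha+1)}\ge1/M$. Combining this with \eqref{eq:step} and \eqref{eq:mgf},
\[
\E[V(\by)]\le\rho^{-\varepsilon}\big(\rho e^{1-\rho}\big)^{w}\,V(\bx)\le\kappa V(\bx).\qedhere
\]
\end{proof}

\section{Exponential Bound under MW-$\alpha$}\label{sec:exp}

\subsection{Proof of Theorem \ref{thm:main}}
The passage from a drift inequality to a stationary moment is standard (cf.\ \cite[Chapter 14]{MT09}), and we include it for completeness. Let $K=C/(1-\kappa)$. Iterating Theorem \ref{thm:drift} gives
\[
\E[V(\bQ(\tau))\mid\bQ(0)]\le\kappa^\tau V(\bQ(0))+K.
\]
If $\bQ(0)$ has law $\bpi$, then so does $\bQ(\tau)$. Thus, for all $n$ and $\tau$,
\[
\E_{\bpi}[V(\bQ)\wedge n]\le\E_{\bpi}\big[(\kappa^\tau V(\bQ)+K)\wedge n\big].
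\]
Letting $\tau\to\infty$ (bounded convergence) and then $n\to\infty$ (monotone convergence), we get $\E_{\bpi}[V(\bQ)]\le K$. Choose $B>0$ with $K\rho^B\le\rho$. By Markov's inequality,
\[
\Prob_{\bpi}(\|\bQ\|>B+r)\le K\rho^{B+r}\le\rho^{r+1}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:stz}}
If $\rho=0$, there are no arrivals, the network empties, and the claims are trivial. Suppose that $\rho>0$. The mean backlog is finite by Theorem \ref{thm:main}, so it remains to compare constants. The total number $A$ of arrivals in timeslot $1$ is at most $M$, so $\|\ba(1)\|=A^{1/(\alpha+1)}\ge A\,M^{-\alpha/(\alpha+1)}$. Since $\E[A]\ge\rho$ by \eqref{eq:load}, we have $\bar\nu\ge\rho M^{-\alpha/(\alpha+1)}$. Hence $\gamma/\bar\nu\le(1-\rho)/\rho$, and
\[
\rho\le\frac{\bar\nu}{\bar\nu+\gamma}\le\frac{5\bar\nu}{5\bar\nu+\gamma}.
\]
The thresholds in (a) and (b) are at least $B+\ell$, so both bounds follow from Theorem \ref{thm:main} with $r=\ell$. \qed

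\section{Discussion}\label{sec:disc}

The decay rate in Corollary \ref{cor:stz}(a) is at most $(1-\rho)/(4M\bar\nu)$, whereas Theorem \ref{thm:main} gives the rate $\log(1/\rho)\ge1-\rho$. Only the rate is free of $M$. The threshold $B$, which is also left unspecified in the statement in \cite{STZ10}, depends on $\alpha$, $M$, and $\rho$, and we have not tried to optimize it.

Independence across queues was used only in \eqref{eq:mgf}, and it is not needed for Corollary \ref{cor:stz}. Suppose only that the vectors $\ba(\tau)\in\{0,1\}^M$ are i.i.d.\ with mean $\blambda$, and let $\nu=M^{1/(\alpha+1)}$. H\"older's inequality gives $0\le\bu\cdot\ba\le\|\ba\|\le\nu$, so by convexity,
\[
\E\big[\rho^{-\bu\cdot\ba/\nu}\big]\le1+(\rho^{-1}-1)\,\bu\cdot\blambda/\nu\le e^{(1-\rho)w/\nu}.
\]
With this in place of \eqref{eq:mgf}, the same proof applies to $V^{1/\nu}$, with $\kappa^{1/\nu}$ in place of $\kappa$. It yields $\Prob_{\bpi}(\|\bQ\|>B+\nu r)\le\rho^{r+1}$ for a suitable $B$, which still implies (a) and (b).

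\appendix
\section{Tightness of the Upper Bound}

We show that no bound valid for all networks of load $\rho$ can improve the rate $\log(1/\rho)$ by more than a factor of $8$. Fix $\alpha>0$ and $\rho\in(0,1)$, and let two queues share one server, so that $\cS=\{(1,0),(0,1)\}$. Take $\blambda=(\rho/2,\rho/2)$, which has load $\rho$.

The MW-$\alpha$ policy serves a packet whenever one is present. Hence $X(\tau)=[Q_1(\tau)+Q_2(\tau)-1]^+$ satisfies
\[
X(\tau+1)=[X(\tau)+a_1(\tau)+a_2(\tau)-1]^+ .
\]
This is a birth--death chain that moves up with probability $(\rho/2)^2$ and, when positive, moves down with probability $(1-\rho/2)^2$. Its stationary law is geometric with ratio $(\rho/(2-\rho))^2$, which is at least $\rho^4$ because $\rho(2-\rho)\le1$. Since $\|\bQ\|\ge\max_iQ_i\ge X/2$, we conclude that
\[
\Prob_{\bpi}(\|\bQ\|\ge\ell)\ge\Prob_{\bpi}(X\ge2\ell)\ge\rho^{8\ell}\qquad\text{for all }\ell\in\Zp .
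\]

\end{document}
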